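# Bivariate Matrix-valued Linear Regression from One Observation: Finite-sample Performance With and Without the Sign Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $Y_t=A^*X_tB^*+E_t$, the matrix $A^*\in\mathbb R^{n\times m}$ is assumed non-negative with unit row sums, and $B^*\in\mathbb R^{q\times p}$ is unstructured. We ask what the sign constraint contributes to estimation. Under Gaussian design and norm conditions on the parameters, it makes **one observation** sufficient at every fixed noise level $\sigma$. For $\log m\lesssim q\lesssim m$, a polynomial-time estimator recovers every entry of $A^*$ at the rate $\sqrt{\log m/q}$, which is optimal even when $B^*$ is known. If the unit row sums are kept and the sign constraint is dropped, no procedure can even locate an entry of $A^*$ equal to one from fewer than $1+\sigma^2$ observations.

## 1 Introduction

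The bivariate matrix-valued linear regression (BMLR) model of Bettache [3] links predictors $X_t\in\mathbb R^{m\times q}$ to responses $Y_t\in\mathbb R^{n\times p}$ through
$$Y_t=A^*X_tB^*+E_t,\qquad t\in[T].\tag{1}$$
The noise has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and $A^*$ is row-stochastic. This constraint is introduced in [3] to fix the scale and to make $A^*$ interpretable. The estimators proposed there use the identity $A^*\mathbf 1=\mathbf 1$, while the signs enter only through a final clipping. They require $T\ge mq$, even for sparse parameters.

We ask whether non-negativity changes the number of observations that are needed. Throughout, the $X_t$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of the noise. The parameters are deterministic. Except in Section 3.4 we take $T=1$ and drop the index $t$.

### 1.1 Context

One observation looks insufficient. When all four dimensions equal $m$, there are $2m^2-m$ unknowns and $m^2$ responses. Moreover, every invertible $A$ fits the data exactly, with $B=X^{-1}A^{-1}Y$. The least squares criterion therefore cannot tell candidates apart.

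What can still be used is that the true $B^*$ does not depend on $X$. The fluctuations of $YY^\top$ are then correlated with those of $A^*XX^\top(A^*)^\top$, whatever $B^*$ is. We show that this correlation suffices for non-negative $A^*$ and does not suffice for signed $A^*$.

### 1.2 Related works

**Bilinear regression:** Model (1) is usually fitted from many observations [3, 8, 10]. Bettache and Butucea [4] consider a single pair $(X,Y)$ with low-rank parameters. Their target is the product $A^*XB^*$, not its factors.

**Matching:** If $A^*$ is a permutation matrix and $B^*$ is orthogonal, (1) with $T=1$ is the Procrustes matching problem [9]. Niu, Schramm and Xu [13] solve it in polynomial time when $q\ge\operatorname{polylog}m$ and the correlation exceeds a constant. Huang, Jiao, Li and Li [11] reach every fixed correlation. Information thresholds for matching under an unknown Gaussian law appear in [19].

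In all these works, the rows of $X$ and $Y$ form i.i.d. pairs after relabelling. Here there is no such relabelling. The matrix $A^*$ may be rectangular, singular or dense, and the rows of $Y$ have an unknown dependence. Extracting a permutation from $A^*$ does not reduce the problem to matching, because the remainder can be as large as the signal and is a function of the same $X$.

**Borrowed ideas:** Our estimator follows the plan of Ding and Li [7] for matching Wigner matrices. One enumerates a bounded number of seeds, a device going back to [1], and then squares the number of features in each round to offset their weakening correlation. We also use Gaussian conditioning [2, 5], and a second moment computed by counting invariants, in the spirit of [12]. The final normalization by a sum of entries is modelled on [3].

### 1.3 Summary of Contributions

**One observation suffices:** Theorem 3.2 gives polynomial-time estimators of $A^*$ and $B^*$. By Theorem 3.3, not knowing $B^*$ costs only a constant factor in the rate for $A^*$.

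**Adaptation to sparsity:** Corollary 3.4 gives row-wise rates and support recovery, again with $T=1$.

**The sign constraint cannot be dropped:** By Theorem 3.5, entrywise estimation under unit row sums alone is impossible whenever $T<1+\sigma^2$.

**Method:** A deterministic inequality for non-negative matrices (Proposition 2.2) replaces the analysis of matched pairs. It lets us follow the iteration through a single scalar, without describing the law of the features built from $Y$. A uniform bound over substochastic matrices then turns a weak estimate into an optimal one on the same data.

We write $\|\cdot\|_+$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the entrywise maximum, operator and Frobenius norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $M_i$ is the $i$-th row of $M$. Subsets of $[n]\times[m]$ are viewed as bipartite graphs. A matrix is *substochastic* if it is non-negative and all its row and column sums are at most one.

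## 2 Analysis at the population level

For $W\in\mathbb R^{n\times m}$, define the observable matrix
$$\mathcal M(W):=YY^\top W\,(XX^\top-qI_m).$$

**Proposition 2.1.** *For every deterministic $W$,*
$$\mathbb E\,\mathcal M(W)=\|B^*\|_F^2\left(\langle A^*,W\rangle A^*+A^*W^\top A^*\right).$$

Thus $B^*$ enters only through a scalar, and a matrix well correlated with $A^*$ yields an estimate of $A^*$. The next result is used to increase a weak correlation. Put $\phi(x):=x\otimes x/\|x\|_2$ and $\phi(0):=0$. We apply $\phi$ to matrices row by row.

**Proposition 2.2.** *The map $\phi$ preserves norms and is $\sqrt2$-Lipschitz. If $A\in\mathbb R_+^{n\times m}$, $Q\in\mathbb R^{n\times d}$ and $P\in\mathbb R^{m\times d}$ are nonzero, then*
$$\langle\phi(Q),A\phi(P)\rangle\ \ge\ \frac{\langle Q,AP\rangle^2}{\|A\|_{\rm op}\|Q\|_F\|P\|_F}.$$

*Remark 2.3.* Informally, let $a=\langle A^*,W\rangle$ with $\|W\|_F\le1$. Applying $\mathcal M$ divides $a$ by a constant but makes the row space nearly uniformly random. Applying $\phi$ then replaces $a$ by a multiple of $a^2$. A large constant initial value of $a$ is therefore enough.

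## 3 Analysis at the sample level

**Assumption 3.1.** For a known $L\ge2$:

1. $A^*$ is non-negative with unit row sums, its column sums are at most $L$, and $\|A^*\|_F^2\ge m/L$.
2. $\|B^*\|_{\rm op}\le L$, $\|B^*\|_F^2\ge q/L$ and $\sigma\le L$.
3. $p\le Lq$ and $q\le Lm$.

Appendix A gives examples. We set
$$\delta:=\sqrt{\log m/q},\qquad \tau:=1/(2L^2).$$

### 3.1 Definition of the estimators

The integers $\kappa,D$ and the number $\theta_0$ below depend only on $L$ and are fixed in the proofs. Bases are chosen and ties are broken by fixed rules. A ratio with zero denominator is set to zero.

Let $S$ be the largest integer such that $x:=(\log m)^{(3/2)2^{-S}}\ge\kappa$. Put
$$K_0:=\lceil x\rceil,\qquad K_{s+1}:=K_s^2,\qquad d_s:=\min(K_s,q),\qquad r_s:=\lceil48\sqrt{K_s}\rceil.$$
For large $\kappa$ and $m$,
$$\kappa\le K_0\le\kappa^2,\qquad(\log m)^{3/2}\le K_S\le(\log m)^{8/5}.\tag{2}$$

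**Step 1 (seeds).** For each set of $K_0$ positions in $[n]\times[m]$, let $W_0$ be its indicator matrix divided by $\sqrt{K_0}$, and run Steps 2 and 3.

**Step 2 (amplification).** Round $s=0,\dots,S$ starts from a matrix $W_s$ of rank at most $K_s$ with $\|W_s\|_F\le1$.

- Choose $U_s\in\mathbb R^{m\times K_s}$ with orthonormal columns whose range contains the row space of $W_s$. With $\Pi_s:=I-U_sU_s^\top$, compute
$$H_s:=\Pi_sXX^\top U_s,\qquad Z_s:=\mathcal M(W_s)\Pi_s=(YY^\top W_sU_s)H_s^\top.$$
- Choose $P^{s}\in\mathbb R^{m\times d_s}$ with orthonormal columns whose range contains that of $H_s$.
- Let $Z_s'$ be $Z_s$ with its $r_s$ largest singular values set to zero, and put $Q^{s}:=Z_s'P^{s}/\|Z_s'\|_F$.
- If $s<S$, put
$$W_{s+1}:=\phi(Q^{s})\,\operatorname{clip}\!\left(\tfrac12\sqrt{d_s}\,\phi(P^{s})\right)^{\!\top},$$
where clip lowers every singular value exceeding one to one.

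**Step 3 (rounding).** Let $\eta:=\min(1,K_S^{0.49}/\sqrt{d_S})$ and $\theta:=\theta_0\eta$. Form the indicator matrix of
$$\mathcal E:=\{(i,k):\langle Q^S_i,P^S_k\rangle>\theta\|Q^S_i\|_2\|P^S_k\|_2\}.$$
Divide each column by its sum. Then divide each row whose sum exceeds one by that sum. The result is a substochastic *candidate*.

**Step 4 (refinement).** Define the norm
$$\|Z\|_\diamond:=\max_{\pi\text{ matching}}\Big(\frac1m\sum_{(i,k)\in\pi}Z_{ik}^2\Big)^{1/2},$$
which is computed by linear assignment. Write $\bar Z:=Z/\|Z\|_\diamond$ and $h(z):=\min\{1,(z-\tau/2)_+\}$. Greedily pick an inclusion-maximal subgraph $\mathcal F$ of $\{\bar Z_{ik}>\tau/2\}$ with all degrees at most $D$. Let $\Psi(Z)$ equal $h(\bar Z_{ik})$ on $\mathcal F$ and zero elsewhere.

Let $W^{(0)}$ be a candidate maximizing $\|\mathcal M(W)\|_\diamond$, and put
$$W^{(1)}:=\Psi(\mathcal M(W^{(0)})),\qquad W^{(2)}:=\Psi(\mathcal M(W^{(1)})).$$

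**Step 5 (output).** Define
$$\tilde A:=\frac{n\,\mathcal M(W^{(2)})}{\mathbf 1^\top\mathcal M(W^{(2)})\mathbf 1},\qquad \hat B:=\frac{X^\top(W^{(2)})^\top Y}{\langle\hat A,W^{(2)}\rangle},$$
where $\hat A$ is the Euclidean projection of each row of $\tilde A$ on the probability simplex.

There are at most $(nm)^{\kappa^2}$ seeds. The procedure thus uses $m^{O_L(1)}$ arithmetic operations and singular value decompositions.

### 3.2 Theoretical analysis

**Theorem 3.2.** *There are constants $C_0,m_0,C$, depending only on $L$, with the following property. Under Assumption 3.1, if $m\ge m_0$ and $q\ge C_0\log m$, then with probability at least $1-m^{-1/2}$,*
$$\|\hat A-A^*\|_+\le C\delta,\qquad\|\hat B-B^*\|_+\le C\delta,\qquad\|\hat B-B^*\|_{\rm op}\le C\big(\delta+\sqrt{q/m}\big).$$

The rate for $A^*$ and the lower limit on $q$ are optimal up to constants.

**Theorem 3.3.** *Let $n=m\ge20$, $p=q$ and $\sigma=1$, and let $B^*=I_q$ be known. For every estimator $\check A$, there is an $A^*$ satisfying Assumption 3.1(1) such that*
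$$\mathbb P\left[\|\check A-A^*\|_+\ge\tfrac14\min(1,\delta)\right]\ge\tfrac12.$$

### 3.3 Sparse case

Let $C$ be the constant of Theorem 3.2. Obtain $\hat A^{\rm S}$ and $\hat B^{\rm S}$ from $\hat A$ and $\hat B$ by setting to zero all entries of modulus at most $C\delta$.

**Corollary 3.4.** *On the event of Theorem 3.2,*
$$\|\hat A_i-A_i^*\|_2^2\le2C\delta\min\{1,\ C\delta\|A^*_i\|_0\}\quad(i\in[n]),\qquad\|\hat B^{\rm S}-B^*\|_F^2\le4C^2\delta^2\|B^*\|_0.$$
*If the nonzero entries of $A^*$ exceed $2C\delta$ in modulus, then $\hat A^{\rm S}$ has the same support as $A^*$. The same holds for $B^*$ and $\hat B^{\rm S}$.*

The bound of order $\delta$ needs no sparsity. It is the usual rate of convex aggregation [16], obtained here without observing the regressors $XB^*$.

### 3.4 Signed case

**Theorem 3.5.** *Let $n=m\ge3$ and $p=q\ge1$, and consider (1) with $1\le T<1+\sigma^2$. For every estimator $\check A$, there are orthogonal matrices $A^*,B^*$ such that $A^*\mathbf 1=\mathbf 1$, the first row of $A^*$ is a coordinate vector, and*
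$$\mathbb P\left[\|\check A_1-A_1^*\|_\infty<\tfrac12\right]\le\frac{C(T,\sigma)}{\sqrt m}.$$

The theorem covers $T=1$ for every $\sigma>0$. For $\sigma\le L$ and $q\le Lm$, these parameters satisfy all of Assumption 3.1 except non-negativity.

The obstruction comes from not knowing $B^*$. If $B^*$ were known, each entry of $Y(B^*)^\top X^\top/q$ would be an average of $q$ i.i.d. subexponential variables with mean $A^*_{ik}$. This would give the rate $\delta$ for signed matrices too.

### Conclusion

For non-negative $A^*$, one observation gives the same entrywise rate whether or not $B^*$ is known. Under unit row sums alone, an unknown $B^*$ makes at least $1+\sigma^2$ observations necessary.

## References

[1] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13, 1998.

[2] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

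[3] N. Bettache. Bivariate matrix-valued linear regression (BMLR): finite-sample performance under identifiability and sparsity assumptions. arXiv:2412.17749.

[4] N. Bettache, C. Butucea. Two-sided matrix regression. arXiv:2303.04694.

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[7] J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

[8] S. Ding, R. D. Cook. Matrix variate regressions and envelope models. *J. R. Stat. Soc. B* 80, 2018.

[9] M. Even, L. Ganassali, J. Maier, L. Massoulié. Aligning embeddings and geometric random graphs. arXiv:2405.14532.

[10] P. Hoff. Multilinear tensor regression for longitudinal relational data. *Ann. Appl. Stat.* 9, 2015.

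[11] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675.

[12] D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

[13] X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

[14] C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19, 1976.

[15] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[16] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[18] H. Weyl. *The Classical Groups*. Princeton, 1939.

[19] Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

## A On the scope of the assumptions

**Examples.** Assumption 3.1(1) holds for local averaging with a bounded window, for downsampling by a bounded factor, and for simple random walks on graphs of bounded degree, with rows and columns in any order. It also holds for the average of any of these with an arbitrary row-stochastic matrix having bounded column sums. The class therefore has the full dimension $n(m-1)$.

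**Several observations.** Placing $T$ observations side by side gives one observation with $B^*$ replaced by $I_T\otimes B^*$. Theorem 3.2 then gives the rate $\sqrt{\log m/(Tq)}$ for $A^*$ whenever $C_0\log m\le Tq\le Lm$.

**Limitations.** The proof uses the Gaussian design. The constants, including $m_0$ and the exponent of the running time, are very large, and we make no practical claim. We do not treat $q\gg m$, or signed matrices whose rows have bounded $\ell_1$-norm. We do not claim that the bounds for $\hat B$ are optimal.

## B Proofs

We drop the stars and write $\beta:=\|B\|_F^2$ and $E=\sigma E_0$ with $E_0$ standard Gaussian. The facts (F1)–(F6) are stated in Appendix C.

### B.1 Proofs of Section 2

*Proof of Proposition 2.1.* The terms involving $E$ have mean zero, because $E$ is centered and independent of $X$, and $\mathbb E(XX^\top-qI)=0$. By Wick's formula,
$$\operatorname{Cov}\big((XBB^\top X^\top)_{ij},(XX^\top)_{kl}\big)=\beta\,(\mathbf 1_{i=k,\,j=l}+\mathbf 1_{i=l,\,j=k}).$$
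Hence $\mathbb E[XBB^\top X^\top M(XX^\top-qI)]=\beta(M^\top+\operatorname{tr}(M)I)$ for every $M$. Take $M=A^\top W$ and multiply by $A$ on the left. ∎

*Proof of Proposition 2.2.* Clearly $\|\phi(x)\|_2=\|x\|_2$. If $x,y$ have norms $u,v$ and cosine $\gamma$, then
$$2\|x-y\|_2^2-\|\phi(x)-\phi(y)\|_2^2=(u-v)^2+2uv(1-\gamma)^2\ge0.$$
Since $A_{ik}\ge0$, the Cauchy–Schwarz inequality over the nonzero rows gives
$$\Big(\sum_{i,k}A_{ik}\langle Q_i,P_k\rangle\Big)^2\le\sum_{i,k}A_{ik}\frac{\langle Q_i,P_k\rangle^2}{\|Q_i\|_2\|P_k\|_2}\ \cdot\ \sum_{i,k}A_{ik}\|Q_i\|_2\|P_k\|_2.$$
The first factor is $\langle\phi(Q),A\phi(P)\rangle$. The second is at most $\|A\|_{\rm op}\|Q\|_F\|P\|_F$. ∎

### B.2 Preliminaries for Theorem 3.2

Below, $c,C>0$ depend only on $L$, and in particular not on $\kappa$ or $C_0$. We choose $C_0$ large after the tuning constants, and $m_0$ last. "With high probability" (w.h.p.) means with probability at least $1-Cm^{-10}$.

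Assumption 3.1 gives
$$\|A\|_{\rm op}\le\sqrt L,\qquad m/L\le n\le Lm,\qquad q/L\le\beta\le L^2q.$$
Since $m/L\le\sum A_{ik}^2\le\tau n+\#\{A_{ik}\ge\tau\}$, we also have
$$\#\{A_{ik}\ge\tau\}\ge m/(2L).\tag{3}$$
The graph in (3) has degrees at most $L/\tau$. By (F5) it contains a matching of size $cm$, so $c\le\|A\|_\diamond\le1$.

**Lemma B.1.** *Let $W,W'$ be deterministic with $\|W\|_{\rm op}\le1$ and $\|W'\|_F\le1$. Put $F:=\langle W',\mathcal M(W)\rangle=\langle W,\mathcal M(W')\rangle$ and*
$$\omega:=\max\Big\{\frac{\|X\|_{\rm op}}{\sqrt m},\frac{\|Y\|_{\rm op}}{\sqrt m},\frac{\|W'X\|_F}{\sqrt q},\frac{\|W'^\top Y\|_F}{\sqrt q}\Big\}.$$
*For a suitable $C_1$, the event $\mathcal K(W'):=\{\omega\le C_1\}$ has probability at least $1-m^{-20}$, and for all $t\ge1$,*
$$\mathbb P\big[\mathcal K(W'),\ |F-\mathbb EF|>Ctm\sqrt q\big]\le2e^{-t^2}.$$

*Proof.* As a function of the standard Gaussian vector $(X,E_0)$, $\omega$ is a $C/\sqrt q$-Lipschitz seminorm with mean at most $C$. By (F1), this gives the first claim and $\mathbb E(1+\omega)^6\le C$.

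Write $\Xi:=XX^\top-qI$. Treating $X$ and $Y$ as separate variables,
$$\partial_XF=(W'^\top YY^\top W+W^\top YY^\top W')X,\qquad\partial_YF=(W\Xi W'^\top+W'\Xi W^\top)Y.$$
After expanding $\Xi$, every term contains $W'X$ or $W'^\top Y$, except $qW'W^\top Y$, whose Frobenius norm is at most $\omega q\sqrt m$. Since $q\le Lm$, the gradient in $(X,E_0)$ satisfies $\|\nabla F\|\le C(1+\omega)^3m\sqrt q$.

By the Poincaré inequality, $\operatorname{Var}F\le Cm^2q$. Also, $F$ is $Cm\sqrt q$-Lipschitz on the convex set $\mathcal K(W')$. Extend it from that set to a function $F_0$ with the same Lipschitz constant. The three events $\mathcal K(W')$, $\{|F-\mathbb EF|\le Cm\sqrt q\}$ and $\{|F_0-\mathbb EF_0|\le Cm\sqrt q\}$ each have probability at least $3/4$, so they intersect. Hence $|\mathbb EF-\mathbb EF_0|\le Cm\sqrt q$. Apply (F1) to $F_0$. ∎

**Lemma B.2.** *W.h.p., simultaneously for all substochastic $W$,*
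$$\|\mathcal M(W)-\beta\langle A,W\rangle A\|_\diamond\le Cmq\delta.$$

*Proof.* By convexity and (F5), it suffices to treat indicators $W$ of matchings. There are at most $(n+1)^m$ of them.

The quantity $\sqrt m\|Z\|_\diamond$ is the supremum of $\langle W',Z\rangle$ over matrices $W'$ supported on a matching with $\|W'\|_F=1$. By (F4), at the cost of a factor 2, we may restrict to $(n+1)^m5^m$ such matrices. The event $\bigcap_{i,k}\mathcal K(e_ie_k^\top)$ holds w.h.p. It bounds every row of $X$ and $Y$, so it implies $\mathcal K(W')$ for all these $W'$.

Lemma B.1 with $t=C\sqrt{m\log m}$ and a union bound give $\|\mathcal M(W)-\mathbb E\mathcal M(W)\|_\diamond\le Cm\sqrt{q\log m}=Cmq\delta$. The remaining term $\beta AW^\top A$ of Proposition 2.1 has entries at most $Cq\le Cmq\delta$. ∎

Put $\Gamma(W):=X^\top W^\top Y$. For unit vectors $x,y$, the Gaussian vector $(Xx,Yy)$ has covariance at most $CI$. By (F3), for deterministic $W$, with probability at least $1-2e^{-t}$,
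$$\big|x^\top(\Gamma(W)-\langle A,W\rangle B)y\big|\le C\big(\sqrt t\,\|W\|_F+t\|W\|_{\rm op}\big).\tag{4}$$

**Lemma B.3.** *If $W$ is deterministic and $\|W\|_F\le1$, then w.h.p. $\|\Gamma(W)\|_F\le C(|\langle A,W\rangle|\sqrt q+q)$.*

*Proof.* Write $W=W'+W''$, where $W'$ is a best approximation of rank at most $q$. Then $|\langle A,W'\rangle|\le\sqrt{Lq}$ and $\|W''\|_{\rm op}\le q^{-1/2}$.

Let $U$ be an orthonormal basis of the row space of $W'$. By (F2) and Lemma B.1, w.h.p.
$$\|\Gamma(W')\|_F\le\|X^\top U\|_{\rm op}\|W'^\top Y\|_F\le Cq.$$
By (4) with $t=Cq$ and (F4), w.h.p. $\|\Gamma(W'')-\langle A,W''\rangle B\|_{\rm op}\le C\sqrt q$. This matrix has $q$ rows, so its Frobenius norm is at most $Cq$. Finally, use $\|B\|_F\le L\sqrt q$. ∎

**Lemma B.4.** *Suppose a deterministic procedure adaptively observes at most $N$ products of $X$ or $X^\top$ with vectors, and at most $N$ products of $E_0$ or $E_0^\top$ with vectors. On an enlarged probability space, there is a copy $(\tilde X,\tilde E_0)$ of $(X,E_0)$, independent of the observations, such that $X-\tilde X$ and $E_0-\tilde E_0$ have rank at most $N$.*

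*Proof.* Let $R_1$ and $R_2$ project on the orthogonal complements of the vectors that have multiplied $X$ on the left and on the right. The observations determine $X-R_1XR_2$.

We claim that, given the observations, $R_1XR_2$ is standard Gaussian on the space $\{M:M=R_1MR_2\}$ and independent of its analogue for $E_0$. This follows by induction. Given the past, the next product reveals the projection of one of these Gaussian matrices on a fixed subspace, and leaves the complementary projection independent.

With $X'$ an independent copy of $X$, set $\tilde X:=R_1XR_2+X'-R_1X'R_2$. Given the observations, this is a standard Gaussian matrix. Since $R_1(X-\tilde X)R_2=0$, the difference has rank at most $N$. Treat $E_0$ in the same way. ∎

### B.3 Analysis of Steps 1–3

Using (3), fix one seed on which all entries of $A$ are at least $\tau$. This choice is deterministic. For the corresponding run, put
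$$a_s:=\langle A,W_s\rangle,\qquad b_s:=\langle Q^s,AP^s\rangle=\langle A,Z_s'\rangle/\|Z_s'\|_F.$$
The last equality holds because the row space of $Z_s'$ lies in the range of $P^s$. For the same reason $\|Q^s\|_F=1$ unless $Z_s'=0$. Note that $a_0\ge\tau\sqrt{K_0}$.

**Lemma B.5.** *There are $c_1\le1\le C_2$, depending only on $L$, such that for each $s\le S$ the following hold w.h.p.*

1. *If $\min(a_s,\sqrt q)\ge C_2K_s^{1/4}$, then $b_s\ge c_1\min(a_s,\sqrt q)$.*
2. *We have $\|P^sO-G/\sqrt m\|_F\le3\sqrt{r_s}$ for some orthogonal $O$, where $G$ is a standard Gaussian $m\times d_s$ matrix defined on an enlarged space.*

*Proof.* Round $j$ accesses the data only through $XX^\top U_j$ and $YY^\top W_jU_j$, that is, through $4K_j$ matrix–vector products. A product with $Y$ or $Y^\top$ is determined by one product involving $X$ and one involving $E_0$. So $W_s$ and $U_s$ are functions of observations as in Lemma B.4, with
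$$N=4\sum_{j<s}K_j\le8\sqrt{K_s}.$$
Condition on these observations and drop the index $s$. Define $\tilde Y,\tilde H,\tilde Z$ from $(\tilde X,\tilde E_0)$ with the same $W$ and $U$. Then $H-\tilde H$ and $Z-\tilde Z$ have rank at most $6N\le r$.

*Part 1.* Here $a\ge1$, and $\|A\Pi\|_F^2\ge m/L-LK\ge m/(2L)$. Proposition 2.1 gives
$$\mathbb E\langle A,\tilde Z\rangle=\beta\big(a\|A\Pi\|_F^2+\langle A\Pi,AW^\top A\rangle\big)\ge c\,amq-Cq\sqrt m.$$
Apply Lemma B.1 with $A\Pi/\sqrt L$ as the matrix of bounded operator norm. W.h.p. the deviation from the mean is at most $Cmq\delta$, so $\langle A,\tilde Z\rangle\ge c\,amq$. By Lemma B.3, w.h.p.
$$\|\tilde Z\|_F\le\|\tilde Y\|_{\rm op}\|\tilde Y^\top W\tilde X\|_F\|\tilde X\|_{\rm op}\le R:=Cm\sqrt q\,(a+\sqrt q).$$

The Eckart–Young theorem gives $\|Z'\|_F\le\|\tilde Z\|_F\le R$. The matrix $Z'-\tilde Z$ has rank at most $2r$ and Frobenius norm at most $2R$. Therefore
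$$\frac{\langle A,Z'\rangle}{R}\ge\frac{c\,amq}{R}-2\sqrt{2Lr}\ge c\min(a,\sqrt q)-CK^{1/4}.$$
For large $C_2$, the right side is at least $c_1\min(a,\sqrt q)>0$. Since $\|Z'\|_F\le R$, part 1 follows.

*Part 2.* We have $\tilde H=(\Pi\tilde X)(\tilde X^\top U)$. The two factors are independent, and the second has rank $d$ almost surely. Let $V\in\mathbb R^{q\times d}$ be an orthonormal basis of its range. With $G'$ an independent standard Gaussian $K\times d$ matrix,
$$G:=\Pi\tilde XV+UG'$$
is standard Gaussian, and $\Pi G$ has the same range as $\tilde H$.

Let $\tilde P$ be the polar factor of $\Pi G$. Since $K\le\log^2m$, (F2) gives $\|\tilde P-G/\sqrt m\|_F\le1$ w.h.p. The matrices $H$ and $\tilde H$ agree on a subspace of codimension at most $r$. Hence the ranges of $P$ and $\tilde P$ share a subspace of dimension at least $d-r$. They thus have orthonormal bases differing in at most $r$ vectors, so $\|PO-\tilde P\|_F\le2\sqrt r$ for some orthogonal $O$. ∎

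Replacing $(P^s,Q^s)$ by $(P^sO,Q^sO)$ changes none of $b_s$, $W_{s+1}$ and $\mathcal E$. We therefore take $O=I$ below.

**Lemma B.6.** *For $s<S$, with probability at least $1-C(\log m)^4/m$,*
$$a_{s+1}\ge\frac{b_s^2}{2\sqrt L}-CK_s^{3/4}.$$

*Proof.* By (2), $d=K_s\le\log m$. Put $\Phi:=\phi(G)/\sqrt m$ and view its rows as $d\times d$ matrices. Let $\Phi_0$ be obtained by projecting each row on the traceless matrices. On the event of Lemma B.5(2),
$$\|\Phi-\Phi_0\|_F=\frac{\|G\|_F}{\sqrt{md}}\le1+3\sqrt{r}.$$
Since $\phi$ is Lipschitz, $\|\phi(P)-\Phi_0\|_F\le C\sqrt r$.

Let $g\sim\mathcal N(0,I_d)$ and let $M$ be traceless. Independence of the norm and direction of $g$ gives
$$\mathbb E\langle M,\phi(g)\rangle^2=\frac{\mathbb E(g^\top Mg)^2}{d+2}\le\frac2d\|M\|_F^2.$$
So $\|\mathbb E\Phi_0^\top\Phi_0\|_{\rm op}\le2/d$. As the rows are independent,
$$\mathbb E\|\Phi_0^\top\Phi_0-\mathbb E\Phi_0^\top\Phi_0\|_F^2\le\mathbb E\|g\|_2^4/m\le3d^2/m.$$
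By Markov's inequality, $\|\frac12\sqrt d\,\Phi_0\|_{\rm op}\le1$ with probability at least $1-d^4/m$.

The map clip is the Frobenius projection on the unit ball of the operator norm. It therefore moves $\frac12\sqrt d\,\phi(P)$ by at most $C\sqrt{rd}$. Since $\|\phi(Q)\|_F\le1$,
$$a_{s+1}\ge\tfrac12\sqrt d\,\langle\phi(Q),A\phi(P)\rangle-C\sqrt{rd}.$$
Apply Proposition 2.2 with $\|P\|_F=\sqrt d$. ∎

**Lemma B.7.** *We have $\eta^{24}d_S\ge C_0\log m$. With probability at least $1-C(\log m)^5/m$, the candidate $W$ produced by the fixed seed satisfies $\langle A,W\rangle\ge c\eta^{12}m$.*

*Proof.* If $q\le K_S^{0.98}$, then $d_S=q$ and $\eta=1$. Otherwise $d_S\ge K_S^{0.98}$ and $\eta\ge K_S^{-0.01}$, so $\eta^{24}d_S\ge K_S^{0.74}\ge(\log m)^{1.11}$. This proves the first claim. From now on, work on the events of Lemmas B.5 and B.6 for all rounds.

*Growth.* Put $\Lambda:=4\sqrt L/c_1^2$. We show that $a_s\ge\Lambda K_s^{0.49}$ for all $s\le S$, if $\kappa$ is large. This holds for $s=0$ once $\kappa^{0.01}\ge\Lambda/\tau$.

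Suppose it holds for some $s<S$. Since $\Lambda K_s^{0.49}\le\sqrt{K_s}\le\sqrt q$, Lemma B.5 gives $b_s\ge c_1\Lambda K_s^{0.49}$. Lemma B.6 then gives
$$a_{s+1}\ge2\Lambda K_s^{0.98}-CK_s^{3/4}\ge\Lambda K_{s+1}^{0.49}.$$

Now take $s=S$ and drop the index. By (2),
$$\min(a,\sqrt q)\ge\min(K^{0.49},\sqrt q)=\eta\sqrt d\ge\sqrt{\log m}\ge C_2K^{1/4}.$$
Therefore
$$\sum_{i,k}A_{ik}\langle Q_i,P_k\rangle\ge c_1\eta\sqrt d.\tag{5}$$

*Weight of the graph.* Fix $\theta_0:=c_1/(4\sqrt L)$. W.h.p., all rows of $G$ have norm in $[\sqrt d/2,2\sqrt d]$, and their pairwise cosines are at most $C\sqrt{\log m/d}\le\theta^2/8$.

Call $k$ *good* if $\|P_k-G_k/\sqrt m\|_2\le\frac\theta8\sqrt{d/m}$. Let $\mathcal E'$ consist of the edges of $\mathcal E$ with good $k$. Pairs outside $\mathcal E$ contribute at most $\theta\sqrt{Ld}=c_1\eta\sqrt d/4$ to (5).

If $k$ is not good, then $\|P_k\|_2\le\frac{17}\theta\|P_k-G_k/\sqrt m\|_2$. So the pairs in $\mathcal E\setminus\mathcal E'$ contribute at most $51\sqrt{Lr}/\theta$. This is at most $c_1\eta\sqrt d/4$, because $r\le\log m\le\eta^4d/C_0$.

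Good indices have $\|P_k\|_2\le3\sqrt{d/m}$, and $\sum_{i,k}A_{ik}\|Q_i\|_2^2=1$. By the Cauchy–Schwarz inequality,
$$\tfrac12c_1\eta\sqrt d\le3\sqrt{d/m}\,\Big(\sum_{\mathcal E'}A_{ik}\Big)^{1/2},\qquad\text{so}\qquad\sum_{\mathcal E'}A_{ik}\ge c\eta^2m.$$

*Size of the graph.* For good $k$, the unit vectors along $P_k$ and $G_k$ are within $\theta/2$ of each other. Suppose row $i$ has $j$ edges in $\mathcal E'$. The corresponding unit vectors $G_k/\|G_k\|_2$ each have cosine at least $\theta/2$ with $Q_i$. Computing the norm of their sum gives $j^2\theta^2/4\le j+j^2\theta^2/8$. Hence $j\le8/\theta^2$ and $|\mathcal E'|\le Cm/\eta^2$.

*Normalization.* Let $W'$ be the matrix after the column normalization, and let $w_i$ be its row sums. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{\mathcal E'}A_{ik}\Big)^2\le\langle A,W'\rangle\sum_{\mathcal E'}A_{ik}\deg(k)\le\langle A,W'\rangle\,L|\mathcal E'|,$$
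so $\langle A,W'\rangle\ge c\eta^6m$. Since $\sum_kA_{ik}W'_{ik}\le1$, it also gives
$$\langle A,W'\rangle^2\le\langle A,W\rangle\sum_i\max(1,w_i)\le\langle A,W\rangle(n+m).\qquad∎$$

### B.4 Analysis of Steps 4–5

Let $W^\circ:=h(\bar A)$ and $\mathcal S:=\{\bar A_{ik}\ge\tau/4\}$. Both are deterministic. Since $A\le\bar A\le CA$ entrywise, the degrees of $\mathcal S$ are bounded in terms of $L$. We take $D$ to be such a bound. Then $\|W^\circ\|_{\rm op}\le D$, and (3) gives $\langle A,W^\circ\rangle\ge cm$.

**Lemma B.8.** *For every $Z\ne0$, $\|\Psi(Z)-W^\circ\|_F\le C\sqrt m\,\|\bar Z-\bar A\|_\diamond$.*

*Proof.* Put $e:=\|\bar Z-\bar A\|_\diamond$. Both matrices vanish outside $\mathcal F\cup\mathcal S$, which is a union of $2D$ matchings by (F5). Thus
$$\sum_{\mathcal F\cup\mathcal S}(\bar Z_{ik}-\bar A_{ik})^2\le2Dme^2.$$
On $\mathcal F\setminus\mathcal S$ we have $\bar Z_{ik}-\bar A_{ik}>\tau/4$, so $|\mathcal F\setminus\mathcal S|\le Cme^2$.

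Since $h$ is 1-Lipschitz with values in $[0,1]$, it remains to count the edges of $\mathcal S\setminus\mathcal F$ with $\bar Z_{ik}>\tau/2$. By maximality, such an edge has an endpoint of degree $D$ in $\mathcal F$. That endpoint has degree at most $D$ in $\mathcal S$, so it meets an edge of $\mathcal F\setminus\mathcal S$. There are therefore at most $2D|\mathcal F\setminus\mathcal S|$ such edges. ∎

*Proof of Theorem 3.2.* Work on the events of Lemmas B.2 and B.7. We will intersect them with at most $Cm^2$ further events that hold w.h.p. The total failure probability is then at most $m^{-1/2}$.

**Frobenius error of $W^{(2)}$.** Lemma B.7 gives $\delta\le C_0^{-1/2}\eta^{12}$. By Lemma B.2, $\|\mathcal M(W)\|_\diamond$ is within $Cmq\delta$ of $\beta\|A\|_\diamond\langle A,W\rangle$ for every candidate. Hence
$$\langle A,W^{(0)}\rangle\ge c\eta^{12}m-C\delta m\ge\tfrac c2\eta^{12}m.$$
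For any norm, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. So Lemmas B.2 and B.8 give, for substochastic $W$ with $\langle A,W\rangle\ge C\delta m$,
$$\|\Psi(\mathcal M(W))-W^\circ\|_F\le C\sqrt m\,\frac{\delta m}{\langle A,W\rangle}.$$
Taking $W=W^{(0)}$ yields $\|W^{(1)}-W^\circ\|_F\le C\sqrt{m/C_0}$, and hence $\langle A,W^{(1)}\rangle\ge cm$. The matrix $W^{(1)}/D$ is substochastic, and $\Psi$ is invariant under positive scaling. A second application therefore shows that $\Delta:=W^{(2)}-W^\circ$ satisfies $\|\Delta\|_F\le C\delta\sqrt m$.

The entries of $\Delta$ lie in $[-1,1]$, and its support has degrees at most $2D$. Thus $\|\Delta\|_{\rm op}\le2D$. By Hölder's inequality, for all vectors $\xi,\zeta$,
$$|\xi^\top\Delta\zeta|\le C\delta\sqrt m\,\|\xi\|_4\|\zeta\|_4,\qquad|\xi^\top\Delta\zeta|\le2D\|\xi\|_1\|\zeta\|_\infty.\tag{6}$$

**Entrywise error of $\hat A$.** Put $\lambda:=\beta\langle A,W^\circ\rangle\ge cmq$. Let $(u,v)$ be one of the pairs $(e_i,e_k)$, or the pair $(\mathbf 1/\sqrt n,\mathbf 1/\sqrt m)$. By Proposition 2.1 and Lemma B.1, w.h.p.
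$$|u^\top(\mathcal M(W^\circ)-\lambda A)v|\le Cmq\delta.$$
We prove the same bound for $u^\top\mathcal M(\Delta)v=(YY^\top u)^\top\Delta\zeta$, where $\zeta:=(XX^\top-qI)v$.

In a basis of right singular vectors of $B$, the columns $y_1,\dots,y_p$ of $Y$ are independent. Their covariances are $\Sigma_j=\varsigma_j^2AA^\top+\sigma^2I$, with $0\le\varsigma_j\le L$. Write $u^\top y_j=(u^\top\Sigma_ju)^{1/2}g_j$ with $g_j$ standard normal. Regressing $y_j$ on $g_j$ gives
$$YY^\top u=\nu+\xi,\qquad\nu:=\sum_jg_j^2\Sigma_ju,$$
where, given $g$, the vector $\xi$ is centered Gaussian with covariance at most $C\|g\|_2^2I$. W.h.p. $\|g\|_2^2\le Cq$, and then (F1) gives $\|\xi\|_4\le Cm^{1/4}\sqrt q$ w.h.p.

In the same way, $\zeta$ equals $(\|X^\top v\|_2^2-q)v$ plus a conditionally centered Gaussian vector with covariance at most $\|X^\top v\|_2^2I$. So w.h.p.
$$\|\zeta\|_4\le Cm^{1/4}\sqrt q,\qquad\|\zeta\|_\infty\le C\sqrt{q\log m}=Cq\delta.$$
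The first bound in (6) now gives $|\xi^\top\Delta\zeta|\le Cmq\delta$.

To treat $\nu$, note that $AA^\top$ is non-negative with row and column sums at most $L$.

- If $u=\mathbf 1/\sqrt n$, then $\|\nu\|_4\le Cqm^{-1/4}\le Cm^{1/4}\sqrt q$. The first bound in (6) applies again.
- If $u=e_i$, then $\|\nu\|_1\le Cq$. The second bound in (6) gives $Cq^2\delta\le Cmq\delta$.

We have shown that
$$\|\mathcal M(W^{(2)})-\lambda A\|_+\le C\lambda\delta,\qquad|\mathbf 1^\top\mathcal M(W^{(2)})\mathbf 1-\lambda n|\le C\lambda n\delta.$$
Hence $e:=\|\tilde A-A\|_+\le C\delta$.

The projection of row $i$ has entries $(\tilde A_{ik}-z)_+$, where $z$ makes their sum equal to one. This sum is at most one at $z=e$ and at least one at $z=-e$. Thus $|z|\le e$ and $\|\hat A-A\|_+\le2e$.

**Error of $\hat B$.** The denominator satisfies
$$|\langle\hat A,W^{(2)}\rangle-\langle A,W^\circ\rangle|\le Dm\|\hat A-A\|_++\|A\|_F\|\Delta\|_F\le C\delta m.$$
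Fix unit vectors $x\in\mathbb R^q$ and $y\in\mathbb R^p$, and let $1\le t\le Cm$. Each of $Xx$ and $Yy$ lies in the $\ell_4$-ball of radius $Cm^{1/4}$ with probability at least $1/2$. By (F1), with probability at least $1-4e^{-t}$, both lie within Euclidean distance $C\sqrt t$ of that ball.

Points of the ball have Euclidean norm at most $C\sqrt m$. So (6) and $\|\Delta\|_{\rm op}\le2D$ give $|(Yy)^\top\Delta Xx|\le C(\delta m+\sqrt{mt})$. Adding (4) for $W^\circ$, we get with probability at least $1-6e^{-t}$,
$$\big|x^\top\big(\Gamma(W^{(2)})-\langle A,W^\circ\rangle B\big)y\big|\le Cm\big(\delta+\sqrt{t/m}\big).$$
For the maximum norm, take coordinate vectors and $t=10\log m$. For the operator norm, take the nets of (F4) and $t=Cq$. Dividing by the denominator, and using $\langle A,W^\circ\rangle\ge cm$ and $\|B\|_{\rm op}\le L$, completes the proof. ∎

### B.5 Remaining proofs of Section 3

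*Proof of Theorem 3.3.* Put $\epsilon:=\frac12\min(1,\delta)$ and $A^{(k)}:=I+\epsilon e_1(e_k-e_1)^\top$ for $2\le k\le m$. These matrices satisfy Assumption 3.1(1) and are $\epsilon$-separated in $\|\cdot\|_+$. The Kullback–Leibler divergence between any two of the corresponding laws of $(X,Y)$ is $\epsilon^2q\le\frac14\log m$. By Fano's inequality, any guess of a uniformly chosen $k$ is wrong with probability at least
$$1-\frac{\frac14\log m+\log2}{\log(m-1)}\ge\frac12.$$
An estimator with error below $\epsilon/2$ would determine $k$. ∎

*Proof of Corollary 3.4.* Both $\hat A_i$ and $A_i$ are probability vectors, so
$$\|\hat A_i-A_i\|_1=2\sum_k(A_{ik}-\hat A_{ik})_+\le2\sum_k\min(A_{ik},C\delta).$$
Multiplying by $\|\hat A_i-A_i\|_\infty\le C\delta$ gives the first bound. Thresholding returns zero at every zero entry of the parameter and has error at most $2C\delta$ elsewhere. It keeps every entry whose true modulus exceeds $2C\delta$. ∎

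*Proof of Theorem 3.5.* Put $\rho:=(1+\sigma^2)^{-1/2}$, so that $T\rho^2<1$. Stack the $X_t$ into a vector $x$ and the $\rho Y_t$ into a vector $y$. For orthogonal $A$ and $B$,
$$y=\rho Rx+\sqrt{1-\rho^2}\,g,$$
where $g$ is standard Gaussian and $R$ is the orthogonal map $(X_t)_t\mapsto(AX_tB)_t$.

Let $\mathbb P_0$ be the law under which $x$ and $y$ are independent standard Gaussian vectors. By Mehler's formula, the likelihood ratio is
$$\ell_R=\sum_\alpha\rho^{|\alpha|}h_\alpha(Rx)h_\alpha(y),$$
where the $h_\alpha$ are the orthonormal Hermite polynomials. Consequently,
$$\mathbb E_0[\ell_R\ell_{R'}]=\sum_{j\ge0}\rho^{2j}\chi_j(R^\top R'),\tag{7}$$
where $\chi_j$ is the character of the action on homogeneous polynomials of degree $j$. The series converges uniformly, since the dimensions of these spaces grow polynomially in $j$.

For $k\in[m]$, define a prior as follows. Let $B$ be Haar distributed on $O(q)$. Independently, let $A=J_kO$, where $J_k$ is the permutation matrix exchanging $1$ and $k$, and $O$ is Haar distributed on the copy of $O(m-2)$ fixing $\mathbf 1$ and $e_k$. Then $A\mathbf 1=\mathbf 1$, and the first row of $A$ is $e_k^\top$. Let $\mathbb P_k$ be the resulting law of the data.

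For two independent draws from this prior, $R^\top R'$ is the action of a Haar element of $O(m-2)\times O(q)$. Averaging (7) gives
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_k}{d\mathbb P_0}\Big)^2\Big]=\sum_{j\ge0}\rho^{2j}N_j,$$
where $N_j$ is the dimension of the space of invariant homogeneous polynomials of degree $j$ in $(X_1,\dots,X_T)$.

In an adapted orthonormal basis, $X_t$ consists of two rows $u_{t,1},u_{t,2}\in\mathbb R^q$ fixed by $O(m-2)$ and a block $V_t\in\mathbb R^{(m-2)\times q}$. By (F6), the invariants are generated by $\operatorname{tr}(w)$ and $u_{t,a}^\top w\,u_{t',a'}$, where $w$ is a word in the matrices $V_s^\top V_{s'}$. The nonconstant generators have even degree. At most $T^{2j}+4T^{2j}$ of them have degree $2j$. Therefore
$$\sum_{j\ge0}\rho^{2j}N_j\le\prod_{j\ge1}(1-\rho^{4j})^{-5T^{2j}}=:C(T,\sigma)^2.$$
The product is finite because $T\rho^2<1$, and it depends on neither $m$ nor $q$.

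The events $\Omega_k:=\{\|\check A_1-e_k\|_\infty<1/2\}$ are disjoint, so $\mathbb P_0(\Omega_k)\le1/m$ for some $k$. By the Cauchy–Schwarz inequality, $\mathbb P_k(\Omega_k)\le C(T,\sigma)/\sqrt m$. The same bound then holds for some pair $(A,B)$ in the support of the $k$-th prior. ∎

## C Standard bounds and facts

Here $g$ is a standard Gaussian vector.

**(F1) Concentration and the Poincaré inequality** [6]. If $f$ is $\Lambda$-Lipschitz, then $\mathbb P[|f(g)-\mathbb Ef(g)|>\Lambda t]\le2e^{-t^2/2}$. The same holds with a median in place of the mean. For a polynomial $f$, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$.

**(F2) Singular values** [17]. For $k\ge l$, all singular values of a standard Gaussian $k\times l$ matrix are within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.

**(F3) Quadratic forms** [6]. With probability at least $1-2e^{-t}$, $|g^\top Mg-\operatorname{tr}M|\le2\sqrt t\,\|M\|_F+2t\|M\|_{\rm op}$.

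**(F4) Nets** [17]. The unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$. The norm of a linear form is at most twice its maximum on a $\frac12$-net. The norm of a bilinear form is at most twice its maximum on a product of $\frac14$-nets.

**(F5) Matchings** [15]. A bipartite graph with degrees at most $D$ is a union of $D$ matchings. Every substochastic matrix is a convex combination of indicator matrices of matchings.

**(F6) Orthogonal invariants** [14, 18]. The $O(k)$-invariant polynomials of a family of vectors in $\mathbb R^k$ are generated by their inner products. For a family of vectors together with matrices acted on by conjugation, they are generated by the functions $\operatorname{tr}(w)$ and $u^\top wu'$. Here $u,u'$ are vectors of the family, and $w$ is a possibly empty word in the matrices and their transposes.
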